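# Complete Autobahns: A Converse to the Equivariance Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Thiede, Zhou and Kondor proved that Autobahn networks are permutation equivariant. We determine the minor-closed graph classes on which the converse holds for connected templates of bounded size. Consider the connected graphs of such a class whose cycle space is spanned by cycles of length at most $\ell$. If the class omits some shallow vortex grid, then templates with $O(\ell)$ nodes compute every equivariant map, however large the graphs are. Otherwise no finite set of connected templates suffices, even for $\ell=3$ and bounded degree. In particular, the converse holds for $K_7$-minor-free graphs and fails for $K_8$-minor-free graphs. For treewidth $t$ the optimal template size is $\Theta(t\ell)$. On graphs of bounded degree, the resulting networks have linearly many neurons per layer.

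## 1 Introduction

A graph neural network should not depend on how the nodes of its input are numbered. Ideally this would be its only restriction, so that every function with this symmetry could be represented. The two goals compete. Local architectures are cheap but miss some equivariant functions, while higher-order architectures [4] recover them by storing activations on all $k$-tuples of nodes.

Autobahn [1] lies between these extremes. It places neurons on copies of small template graphs and passes information through their overlaps. The main theorem of [1] gives sufficient conditions for such a network to be equivariant, and related frameworks describe the equivariant linear messages between local neurons [2, 3]. These results do not say which equivariant functions a whole network reaches. The strongest expressivity results of [1] use edgeless templates or templates with $n-1$ nodes, and both choices give up locality.

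In this work we prove a converse that keeps the templates small and connected. Their size depends only on the graph class and on the length of the rings needed to generate all cycles. We also identify exactly the minor-closed classes for which such a converse exists.

## 2 Autobahn Networks

Input graphs are finite, simple, connected and node-labelled. A *node map* assigns a vector $\Phi(G,v)$ to each node $v$ of each graph $G$ in a family. It is *equivariant* if $\Phi(G,v)=\Phi(H,\sigma v)$ for every isomorphism $\sigma:G\to H$. Graph invariants are the equivariant maps that do not depend on $v$.

An Autobahn has one neuron for each copy $P$ of each template. Copies may be required to be induced. An activation is a function on the symmetric group of $P$, so it assigns a vector to each ordering of the nodes of $P$. Initial activations depend equivariantly on the copy and the labelled subgraph it induces. Outputs are read at one-node neurons. A layer has three steps.

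1. **Narrowing and promotion.** A neuron $P'$ sends a message to $P$ if they share a nonempty node set $I$. At an ordering of $P$ that begins with the nodes of $I$, the message is the average activation of $P'$ over orderings that begin in the same way. At other orderings it is zero.
2. **Aggregation.** The multiset of messages is combined by a function that commutes with relabelling.
3. **Convolution.** Affine maps equivariant to the template's automorphism group are applied, together with pointwise nonlinearities. Copies of a template share weights.

By Theorem 1 of [1], the resulting node map is equivariant.

**Definition 1.** For a family $\mathcal F$, let $s(\mathcal F)$ be the least $s$ with the following property: on each finite subfamily, every equivariant node map is computed exactly by an Autobahn whose templates are connected and have at most $s$ nodes. If there is no such $s$, put $s(\mathcal F)=\infty$.

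Depth, width and weights may depend on the subfamily and the map. The template size may not.

## 3 Rings, Minors and Vortices

**Definition 2.** A graph has *ring size* at most $\ell$ if its cycles of length at most $\ell$ span its cycle space over $\mathbb F_2$. For a class $\mathcal C$ and $\ell\ge3$, we write $\mathcal C_\ell$ for the connected labelled graphs in $\mathcal C$ with ring size at most $\ell$.

The *shallow vortex grid* $\mathcal S_j$ is built from the Cartesian product of a $4j$-cycle and a $j$-node path. One boundary cycle is divided into blocks $v_1v_2v_3v_4$ of consecutive nodes, and each block receives the crossing edges $v_1v_3$ and $v_2v_4$.

**Definition 3.** A minor-closed class is *vortex-free* if it omits some $\mathcal S_j$.

Examples are the planar graphs, graphs of bounded genus or treewidth, graphs made planar by a bounded number of node deletions, and $K_7$-minor-free graphs [5]. Our upper bound for these classes uses two published theorems.

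**Theorem A** (Thilikos and Wiederrecht [5, Theorem 7]). *For each vortex-free class there is a $g$ such that every member has a tree decomposition in which each torso has Euler genus at most $g$ after deleting at most $g$ nodes.*

A torso is the graph on a bag in which the intersections with neighbouring bags are completed to cliques.

**Theorem B** (Grohe [6], in the game form given by [7]). *For each $h$ there is a $q$ such that two labelled $K_h$-minor-free graphs are isomorphic whenever Duplicator wins the bijective $q$-pebble game on them.*

In each round of this game, Spoiler lifts a pair of pebbles, Duplicator names a bijection, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism. Labels reduce to the unlabelled case by attaching leaves.

## 4 Completeness of Autobahn

**Theorem 1.** *Let $\mathcal C$ be a minor-closed class.*

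1. *If $\mathcal C$ is vortex-free, there is a constant $c$ with $s(\mathcal C_\ell)\le c\ell$ for all $\ell\ge3$. Thus a node map on a finite subfamily of $\mathcal C_\ell$ is equivariant if and only if it is computed by an Autobahn with connected templates of at most $c\ell$ nodes.*
2. *Otherwise $s(\mathcal C_3)=\infty$, already on unlabelled graphs of maximum degree nine.*

**Theorem 2.** *Let $\mathcal C$ be the class of graphs of treewidth at most $t$. For $t\ge2$ and $\ell\ge4$ we have $s(\mathcal C_\ell)=\Theta(t\ell)$, with absolute constants.*

The linear dependence on $\ell$ in Theorem 1 is therefore optimal for every vortex-free class that contains the graphs of treewidth two. The graphs used for part 2 are ring blowups, which have no $K_8$ minor [8]. Hence the converse holds for $K_h$-minor-free graphs exactly when $h\le7$.

The upper bounds are proved in Sections S1–S7 of the supplement, and the lower bounds in Section S8.

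### 4.1 From local agreement to an isomorphism

An Autobahn computes a colouring of small connected tuples. We show that two nodes of the same colour are related by an isomorphism, which we assemble from colour-preserving partial maps.

Short rings force the nodes of a small separator to lie close together, so one neuron can hold the separator. This handles bounded treewidth. A large surface part cannot be held by one neuron. However, a local symmetry that moves one of its nodes produces two disjoint connected sets with the same attachments, and the surface has no room for these. Away from boundedly many exceptional places, partial maps therefore continue uniquely. Short rings then make the continuation independent of the route.

Several of these ideas have precedents:

- The colouring is a variant of the connected-tuple refinement of [9].
- Lemma 3 adapts Timár's cycle-space argument [10], and the balanced-bag recursion follows Robertson and Seymour [11].
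- The product $t\ell$ also bounds connected treewidth [12].
- Obtaining minors from symmetry goes back to Babai [13] and is used in [14].
- Continuation of local isomorphisms underlies local-to-global rigidity for transitive graphs [15, 16].

### 4.2 Comparison with other expressivity results

Theorem B makes networks of some fixed order $k$ complete on every proper minor-closed class, at a cost of $n^k$ tuples. For planar graphs, Weisfeiler–Leman refinement of triples suffices [17], and a recent preprint reduces this to pairs [18]. All of these use tuples of arbitrarily distant nodes. Theorem 1 says exactly which minor-closed classes allow such tuples to be dropped when the ring size is bounded.

SpeqNets [9] show that connected tuples give a strict hierarchy that is weaker than the hierarchy for general tuples. Our theorems give classes on which a fixed size of connected tuple is already complete. PlanE [19] is complete on planar graphs with no assumption on rings, but it first computes a global decomposition and canonical traversals. The networks here receive only the copies of their templates, and they cover every vortex-free class.

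## 5 Molecular graphs

For a molecule, the ring size is the length of the largest ring in a smallest set of smallest rings. Valence bounds the degree, so each node lies in boundedly many connected sets of a given size.

Consequently, one finite list of templates is complete for all planar molecular graphs of ring size at most six, and it uses $O(n)$ neurons and messages per layer. This family contains the fullerenes and has unbounded treewidth. The list consists of all connected graphs up to a fixed size. We do not claim that the shorter list of paths and cycles used in the experiments of [1] is complete.

## 6 Conclusion

On vortex-free classes with short rings, equivariance is the only restriction on what an Autobahn with bounded connected templates can represent. On every other minor-closed class, a twist along a long ladder escapes all such templates. The constant in Theorem 1 inherits large constants from Theorems A and B, and we have not optimized depth or width. Finding short complete template lists is a natural next step.

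### 6.1 Broader Impacts

These results concern representation. They do not guarantee that training finds the required weights, or that a trained model is reliable on new molecules.

---

# Supplement

We write $N(X)$ for the nodes outside $X$ with a neighbour in $X$, and $B_r(X)$ for the nodes within distance $r$ of $X$. We abbreviate $X\cup\{u\}$ to $X+u$. Distances are measured in the input graph.

## S1 Networks and colours

A *connected tuple* is a tuple of at most $s$ distinct nodes that induces a connected subgraph. Let $\chi_0(\bar x)$ record its length and, for a single node, its label. Let $\chi_{i+1}(\bar x)$ record two things:

- for each sequence of distinct positions, whether that subtuple is connected and, if so, its value of $\chi_i$;
- if $|\bar x|<s$, the multiset of values $\chi_i(\bar x,y)$ for $y\in N(\bar x)$.

The *$s$-colour* of $\bar x$ is the sequence $(\chi_i(\bar x))_{i\ge0}$. It determines labels and adjacency within $\bar x$.

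**Lemma 1.** *Consider Autobahns with connected templates of at most $s$ nodes.*

*(a) On a finite family, they compute every function of the $s$-colour of a node.*

*(b) Their output at a node depends only on its $2s$-colour.*

*Proof.* (a) Use the induced copies of all connected graphs with at most $s$ nodes. Suppose the activation at each ordering $\bar x$ is the one-hot vector of $\chi_i(\bar x)$. Sum the messages separately for each intersection size $|I|$. This is an allowed aggregation, since $I$ can be read from the support of a message.

Let $|\bar x|=m$. In the sum for $|I|=m$, the channels for tuples of length $m+1$ count the values $\chi_i(\bar x,y)$. In the sum for $|I|=j$, the channels for length $j$ give $\chi_i(x_1,\dots,x_j)$, or zero if this prefix is disconnected. Listing these values for all reorderings of $\bar x$ is a linear map that commutes with every permutation of the nodes. The list determines $\chi_{i+1}(\bar x)$.

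Only finitely many lists occur, so a pointwise ReLU network converts them to one-hot vectors. The partition stabilizes after finitely many layers. A final linear map then gives any function of the colour.

(b) We show by induction on layers that an activation at $\bar x$ depends only on the template, its placement on $\bar x$, and the $2s$-colour of $\bar x$. The new nodes of an overlapping neuron can be listed as $\bar y$ so that each is adjacent to $\bar x$ or to an earlier one. The colour of $\bar x$ determines the multiset of colours of all such tuples $(\bar x,\bar y)$. Each of these colours determines the neurons whose new nodes are exactly $\bar y$, their messages, and the number of admissible listings of $\bar y$. Hence the multiset of messages is determined. ∎

For the upper bounds, it now suffices to prove the following statement. *If $G,H\in\mathcal C_\ell$ have nodes of equal $s$-colour, then an isomorphism $G\to H$ sends one to the other.* We fix such $G$ and $H$ through Section S7.

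## S2 Valid maps

A bijection between connected sets is *faithful* if it preserves the colours of their orderings. Suppose $p$ is faithful on $X$ and $|X|<s$. By the definition of colours, $N(X)$ can be matched with $N(pX)$ so that each matched pair extends $p$ faithfully.

A nonempty set is *small* if it lies in a connected set of at most $s/2$ nodes. A map on it is *valid* if it extends faithfully to such a connected set. We also use these terms for maps from a graph to itself.

**Lemma 2.** *(a) A valid map extends validly to every small superset of its domain. Valid maps are closed under restriction, inversion and composition. They preserve labels, degrees and distances.*

*(b) Let $p$ be valid on $Y$, where $Y$ lies in a connected set of at most $s/2-2j$ nodes. Then there is a bijection $h:B_j(Y)\to B_j(pY)$ such that every $p\cup\{y\mapsto h(y)\}$ is valid.*

*Proof.* (a) The two connected sets involved intersect, so their union is connected and has at most $s$ nodes. Extend to the union one neighbour at a time, and then restrict. To compose two valid maps, extend the first to a connected set and the second to its image. Extending a map on two nodes along a shortest path shows that distances do not increase, and the inverse gives equality. The remaining claims are immediate.

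(b) Say that $y\in B_j(Y)$ and $y'\in B_j(pY)$ have the same *type* if $p\cup\{y\mapsto y'\}$ is valid. Compare two nodes on the same side using the identity in place of $p$. By (a), this is an equivalence relation.

Matching neighbours repeatedly pairs the walks of length $i\le j$ starting in $Y$ with those starting in $pY$, so that paired walks extend $p$ validly. In particular, their ends have the same type. The same argument for $p\cup\{y\mapsto y'\}$ shows that nodes of one type are the ends of equally many such walks. This number is positive for $i=d(Y,y)$. Dividing by it shows that each type has equally many nodes on both sides. ∎

Every application of Lemma 2 below uses connected sets and radii of size $O(\ell)$ for Theorem 1, and $O(t\ell)$ for Theorem 2. None of these bounds depends on $s$. We choose $s$ last, as a large enough constant multiple of them.

## S3 Consequences of short rings

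Call a cycle *short* if it has length at most $\ell$.

**Lemma 3.** *The following hold in $G$ and in $H$.*

*(a) If $C$ and its complement are connected, then any two nodes of $N(C)$ are linked by a sequence in $N(C)$ with consecutive distances at most $\ell/2$.*

*(b) If $u$ and $v$ are joined by a path avoiding $\Sigma$, then they are joined by such a path within distance $d(u,v)+|\Sigma|\ell/2$ of $u$.*

*Proof.* (a) Otherwise $N(C)$ splits into nonempty sets $Y_1,Y_2$ with no short cycle meeting both. Every short cycle then contains an even number of edges between $C$ and $Y_1$, and hence so does every cycle. But both sides of the cut are connected. So some cycle crosses it exactly twice, once at $Y_1$ and once at $Y_2$, a contradiction.

(b) Let $P$ be a shortest $u$–$v$ path and let $P'$ be a $u$–$v$ path avoiding $\Sigma$. Start from $\Sigma\cap P$, and repeatedly add nodes of $\Sigma$ that share a short cycle with a node already present. Call the result $\Sigma'$.

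Write $P+P'=\Theta_1+\Theta_2$, where $\Theta_1$ is a sum of short cycles meeting $\Sigma'$ and $\Theta_2$ is a sum of short cycles avoiding it. Consider the edge set
$$P+\Theta_1=P'+\Theta_2 .$$
The right side shows that it avoids $\Sigma'$. The left side shows that it avoids $\Sigma\setminus\Sigma'$ and lies within the stated distance. For $u\ne v$, its only nodes of odd degree are $u$ and $v$, so it contains the required path. ∎

Let $p$ be valid on $Y$. The *profile* of a component of $G-Y$ counts its nodes of each type in $N(Y)$. Profiles in $H-pY$ are defined in the same way. Components with equal profiles have corresponding neighbourhoods in $Y$ and $pY$.

**Lemma 4.** *(a) A valid extension of $p$ to $Y+u+v$, with $u,v\notin Y$, preserves whether $u$ and $v$ lie in the same component of the complement of $Y$.*

*(b) A valid extension to $Y+u$ sends $u$ to a component with the same profile. Each profile occurs equally often in $G-Y$ and $H-pY$.*

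*Proof.* (a) Take a path from $v$ to $u$ as in Lemma 3(b). Keeping the map fixed on $Y+u$, extend it to the next node of the path and forget the previous node. The images form a walk in $H-pY$ that ends at the image of $u$. The inverse map gives the converse.

(b) For the first claim, apply Lemma 2(b) to $Y+u$ with $j=1$, and use (a). The same argument applies within one graph, so components that share a type have equal profiles. Profiles are nonzero, and each type is equally frequent on both sides. The second claim follows. ∎

## S4 Gluing along separators

Fix an integer $k$. A *territory* is a connected set $C\subseteq V(G)$ whose complement is connected or empty and which satisfies $|N(C)|\le k$. An *entry* is a node $x\in C$ with a neighbour outside $C$, or any node if $C=V(G)$. Put $X_0=N(C)+x$. By Lemma 3(a), $X_0$ lies in a connected set of at most $k\ell$ nodes.

A *hub* is a set $\beta\supseteq X_0$ such that every component of $G-\beta$ is a territory. A map $f:\beta\to V(H)$ is *locally valid* if it is valid on each set of at most $k+2$ nodes that lies in a connected set of at most $3k\ell$ nodes.

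**Lemma 5.** *Suppose that, for every territory and entry, every valid map $p$ on $X_0$ extends to a locally valid map on some hub. Then every valid map on one node extends to a label-preserving covering map $G\to H$.*

*Proof.* By induction on $|C|$, we extend $p$ to a homomorphism $\varphi:G[C\cup N(C)]\to H$ with three properties:

1. It is valid on each single node.
2. It is injective on the neighbours of each node.
3. It sends the nodes of $C$ adjacent to $N(C)$ into the component $C'$ of $H-p(N(C))$ that contains $p(x)$.

Take a hub $\beta$ and a locally valid extension $f$. Let $Y$ be the neighbourhood of a component of $G-\beta$. Call $u\in\beta$ *near* $Y$ if $d(u,Y)\le k\ell$. By Lemma 4, $f$ induces a profile-preserving injection on the components of $G-Y$ that contain a near node. For each $Y$, extend this injection to a profile-preserving bijection between all components of $G-Y$ and of $H-fY$.

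A component $D$ of $G-\beta$ with $N(D)=Y$ contains no near node. Its partner $D'$ therefore satisfies
$$N(D')=fY,\qquad f(u)\notin D'\ \text{ for all $u$ near }Y. \tag{1}$$
For $D\subseteq C$, choose an entry of $D$ and a node of the same type in $D'$. The induction hypothesis applies, since $x\notin D$. Let $\varphi$ combine the resulting maps with $f$. It is a homomorphism with property 1.

For property 2, only a node $z\in\beta$ needs attention. Two neighbours in $\beta$ have distinct images by local validity. Two neighbours in the same $D$ have distinct images by induction. A neighbour in $\beta$ and a neighbour in $D$ have distinct images by (1).

It remains to treat neighbours in different components $D_1,D_2$. Their images lie in $D_1'$ and $D_2'$. Both neighbourhoods contain $z$, so each is near the other. By (1), $D_1'$ avoids $N(D_2')$ and $D_2'$ avoids $N(D_1')$. If the partners met, they would be equal. Local validity would then give $N(D_1)=N(D_2)$, contradicting the choice of a bijection.

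For property 3, let $v\in C$ be adjacent to $N(C)$. If $v\in\beta$, apply Lemma 4(a) to $X_0+v$. Otherwise $v$ lies in some $D\subsetneq C$, and $N(D)$ contains a node $u\in C$. Lemma 4(a) gives $f(u)\in C'$. By (1), $D'$ is adjacent to $f(u)$ and avoids $p(N(C))$. Hence $D'\subseteq C'$.

For $C=V(G)$, the map preserves degrees and is injective on neighbourhoods, so it is a covering. ∎

A covering of a connected graph is onto. If the hypothesis of Lemma 5 also holds with $G$ and $H$ exchanged, then the graphs have the same size and the covering is an isomorphism. It therefore remains to verify that hypothesis.

### S4.1 Constructing hubs

Suppose $\beta_0\supseteq X_0$ and each component of $G-\beta_0$ has at most $k$ neighbours. While some component $D$ has $G-D$ disconnected, remove from the current set all nodes outside the component of $G-D$ that contains $x$. This enlarges $D$ to a territory whose neighbourhood lies in $N(D)$. Components outside that territory do not change, so only original components are ever processed.

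No node of $X_0$ is removed. Indeed, $X_0$ lies in both of the connected sets $(V(G)\setminus C)+x$ and $C\cup N(C)$, and one of them avoids $D$. The process thus ends with a hub $\beta\subseteq\beta_0$.

By Lemma 3(a), any two nodes of $\beta$ are linked within $\beta$ by steps of distance at most $\ell/2$. If $|\beta|\le2k$, then $\beta$ lies in a connected set of at most $2k\ell$ nodes, and Lemma 2(a) extends $p$ to it.

### S4.2 The upper bound in Theorem 2

Call a set *balanced* if each component of its complement contains at most half of $X_0$. Every tree decomposition has a balanced bag.

For treewidth $t$, let $A$ be a balanced bag and put $k=2t+3$ and $\beta_0=A\cup X_0$. Each component of $G-\beta_0$ has at most $t+1+(k+1)/2=k$ neighbours, and $|\beta_0|\le2k$. By Section S4.1, Lemma 5 applies with $s=O(t\ell)$. ∎

## S5 Isolating a surface part

Let $\mathcal C$ be vortex-free, with $g$ as in Theorem A. Constants in $O(\cdot)$ now depend only on $\mathcal C$. We write $\operatorname{eg}$ for Euler genus and use three standard facts [20]:

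- Euler genus is additive over components.
- An embedding of a connected graph with minimum Euler genus is cellular.
- A simple bipartite graph with $n\ge3$ nodes and Euler genus at most $g$ has at most $2n-4+2g$ edges.

Let $\omega\ge4$ be the size of the largest clique of Euler genus at most $g$. Put
$$w=20g,\qquad a=g+2wg+\omega,\qquad k=2(a+\omega)+1 .$$
Given disjoint node sets $A$ and $Q$, we regard $Q$ as a graph. Two of its nodes are adjacent if $G-A$ has a path between them with no interior node in $Q$.

**Lemma 6.** *There is a balanced set $A\cup Q$ with $|A|\le a$ such that either $Q$ is empty or all of the following hold.*

1. *$Q$ is 3-connected, is not complete, and has no separating clique.*
2. *$\operatorname{eg}(Q)\le g$.*
3. *If $\operatorname{eg}(Q)>0$ and $|\Sigma|\le2w$, then exactly one component $M(\Sigma)$ of $Q-\Sigma$ has Euler genus $\operatorname{eg}(Q)$.*

*Proof.* A balanced bag from Theorem A gives $|A|\le g$ and $\operatorname{eg}(Q)\le g$. We apply two operations for as long as possible.

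First, suppose $Q=Q_1\cup Q_2$ is a proper separation in which $Q_1\cap Q_2$ is a clique or has at most two nodes. Then some $A\cup Q_i$ is balanced. If not, the two overweight components would intersect, and they would meet $Q_2\setminus Q_1$ and $Q_1\setminus Q_2$ respectively. This would give a path of $Q$ that crosses the separation and avoids $Q_1\cap Q_2$. Replace $Q$ by this $Q_i$. The new graph is a minor of the old one.

Second, suppose no such separation exists, $\operatorname{eg}(Q)>0$, and all components of $Q-\Sigma$ have smaller genus for some $|\Sigma|\le2w$. Move $\Sigma$ into $A$. The first operation then reduces $Q$ to a minor of one component. Hence the second operation occurs at most $g$ times.

If the final $Q$ is complete, move it into $A$. Uniqueness in property 3 follows from additivity. ∎

The neighbours in $Q$ of a component $D_0$ of $G-A-Q$ form a clique $Y$. Thus each component outside $\beta_0=A\cup Q\cup X_0$ has at most $a+\omega+(k+1)/2=k$ neighbours. Section S4.1 gives a hub $\beta$.

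If $Q$ is nonempty, then $Q-Y$ is connected and each node of $Y$ has a neighbour in it, by property 1. So $Q$ lies in one component of $G-D_0$. Consequently, the construction of $\beta$ keeps all of $Q$ or none of it. If $\beta\cap Q$ is empty, then $|\beta|\le2k$ and we are done. From now on we assume $\emptyset\ne Q\subseteq\beta$.

Let $J_0$ be the graph on $\beta$ that joins two nodes if they are adjacent in $G$ or are neighbours of the same component of $G-\beta$. Weight each edge by the distance of its ends in $G$, which is at most $k\ell$. Put $\lambda=(2k+1)k\ell$. Since $|\beta\setminus Q|\le2k$, the ends of each edge of $Q$ are joined by a $J_0$-path of weight at most $\lambda$. Likewise, every node of $\beta$ is within distance $\lambda$ of $Q$.

## S6 Local rigidity

**Lemma 7.** *If $U\subseteq Q$ induces a nonplanar subgraph of $Q$, then some $X\subseteq U$ with $|X|\le w+1$ meets $M(\Sigma)$ for every $|\Sigma|\le w$.*

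*Proof.* We work in the graph $Q$. Call $W$ *large* if $\operatorname{eg}(Q[W])=\operatorname{eg}(Q)$. By additivity, a large set meets $U$ and every other large set. Two large sets $W,W'$ with at most $w$ neighbours each both contain $M(N(W)\cup N(W'))$. Their intersection is therefore large.

Let $\rho(X)$ be the least value of $|N(W)|$ over large sets $W$ disjoint from $X$, or $\infty$ if there is none. Start with $X=\emptyset$. While $\rho(X)\le w$, choose an inclusion-minimal $W$ attaining $\rho(X)$ and add a node of $W\cap U$ to $X$.

This strictly increases $\rho$. Otherwise some $W'$ avoiding the enlarged $X$ attains the same value. Then
$$|N(W\cap W')|+|N(W\cup W')|\le|N(W)|+|N(W')|$$
shows that $W\cap W'\subsetneq W$ attains it too, contradicting minimality. After at most $w+1$ steps we have $\rho(X)>w$. Each $M(\Sigma)$ in the statement is large and has at most $w$ neighbours, so it meets $X$. ∎

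A *frame* with centre $c\in Q$ consists of $c$, three of its $Q$-neighbours, and two nonadjacent nodes of $Q$ within two $Q$-steps of $c$. Frames exist by Lemma 6. They have at most six nodes and lie in $B_{2\lambda}(c)$. For $r\ge2\lambda$, put
$$\mu=(a+w+\omega)\ell,\qquad r'=3r+\mu+\lambda,\qquad R(r)=3r'+\mu .$$

**Lemma 8.** *Let $o\in Q$, and let $\alpha$ be an automorphism of $G'=G[B_{R(r)}(o)]-A$. Suppose $\alpha$ fixes pointwise a nonempty collection of frames in $B_r(o)$, and that one of the following holds:*

*(i) the nodes of $Q$ in $G'$ induce a planar subgraph of $Q$;*

*(ii) $\operatorname{eg}(Q)>0$, and the centres of the frames meet $M(\Sigma)$ for every $|\Sigma|\le w$.*

*Then $\alpha$ fixes $Q\cap B_r(o)$ pointwise.*

*Proof.* Define the subgraph $Q'$ of $Q$ on $Q\cap V(G')$ using only paths in $G'$. Lemma 3(b), applied to $A\cup\Sigma$, gives the following fact.

(∗) If $|\Sigma|\le\max(w,\omega)$, then nodes of $Q\cap B_{r'}(o)$ that are connected in $Q-\Sigma$ are connected in $Q'-\Sigma$.

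*Two connected sets with the same attachments.* Suppose $\alpha$ moves $u\in Q\cap B_r(o)$. Take the component of $u$ in the subgraph of $G'$ induced by the moved nodes. Let $\hat K$ be the union of its images under powers of $\alpha$. All neighbours of $\hat K$ in $G'$ are fixed.

Choose a maximal connected set $\hat T\subseteq\hat K$ that contains $u$ and at most one node of each orbit. By maximality, the union of its images is closed under adjacency in $\hat K$. So $\hat T$ meets every orbit in $\hat K$. Hence $\hat T$ and $\alpha\hat T$ are disjoint, and each neighbour of $\hat K$ is adjacent to both.

Let $K,T,T'$ be the intersections of $\hat K,\hat T,\alpha\hat T$ with $Q$, and let $S=N_{Q'}(K)$. From a node of $S$, follow a path realizing an edge to $K$, and stop just before it enters $\hat K$. From there we can step into either $\hat T$ or $\alpha\hat T$.

If $T'$ were empty, this would make $S$ a clique. One of the two nonadjacent nodes of a frame would lie outside $K\cup S$, and $S$ would separate it from $u$ in $Q'$. This contradicts (∗) and Lemma 6. Thus $T$ and $T'$ are disjoint nonempty connected sets of $Q'$, and both are adjacent to every node of $S$.

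Let $Z_1,\dots,Z_j$ be the components of $Q'-S$ that contain frame nodes. They avoid $K$. Let $\partial Z_i$ be the set of nodes of $S$ adjacent to $Z_i$ in $Q$. It separates $Z_i$ from $K$ in $Q'$, so $|\partial Z_i|\ge3$ by (∗).

*Case (i).* If $j\ge1$, then $T,T',Z_1$ and three nodes of $\partial Z_1$ give a $K_{3,3}$ minor. If $j=0$, then a whole frame lies in $S$. In that case $T$, $T'$, the centre and its three neighbours give such a minor. Both contradict planarity.

*Case (ii).* Apply the bipartite edge bound to the minor with sides $S$ and $\{T,T',Z_1,\dots,Z_j\}$. It gives $\sum_i(|\partial Z_i|-2)\le2g$, and hence $\sum_i|\partial Z_i|\le6g$.

Let $L$ be the set of centres that lie in $S$ together with their three chosen neighbours. A digraph of outdegree at most three is 7-colourable. So some $L'\subseteq L$ with $|L'|\ge|L|/7$ contains no chosen neighbour of any of its members. The edge bound for the sides $S\setminus L'$ and $L'\cup\{T,T'\}$ gives $|L'|\le2g$. Therefore
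$$\Sigma=L\cup\bigcup_i\partial Z_i\subseteq S$$
has at most $20g=w$ nodes. It contains every centre that lies in $S$.

Choose a centre $c\in M(\Sigma)$. It lies in some $Z_i$, and $\Sigma$ separates it from $K$ in $Q'$. By Lemma 3(b), some path from $u$ to $c$ in $G-A$ stays in $B_{3r+\mu}(o)$. This path meets $S$, so $T'$ has a node in $B_{r'}(o)$. The set $T$ has one too, namely $u$. Both sets are connected and avoid $\Sigma$, so by (∗) they avoid $M(\Sigma)$.

Take distinct $x_1,x_2,x_3\in\partial Z_i$. Embed $Q$ with minimum Euler genus and contract $T$ and $T'$. The two resulting nodes form a $K_{2,3}$ with $x_1,x_2,x_3$. If all three of its cycles separated the surface, it would have three complementary regions, each bounded by one of these cycles. Then $Z_i$, which lies in one region, could not be adjacent to all of $x_1,x_2,x_3$.

So one of the cycles is nonseparating. It avoids $M(\Sigma)$, and cutting along it embeds $M(\Sigma)$ with Euler genus less than $\operatorname{eg}(Q)$. This is a contradiction. ∎

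Say that $X$ *pins* $U$ if, for every $u\in U$, each valid map on $X$ has exactly one valid extension to $X+u$.

**Lemma 9.** *(a) Let $c\in Q$ and $2\lambda\le r=O(\ell)$. Suppose $B_{R(r)}(c)$ avoids $A$ and its nodes in $Q$ induce a planar subgraph of $Q$. Then a frame at $c$ pins $Q\cap B_r(c)$.*

*(b) Every nonempty $U\subseteq\beta$ of diameter $O(\ell)$ is pinned by $O(1)$ nodes within distance $O(\ell)$ of $U$.*

*Proof.* Consider a ball of radius $O(\ell)$ about a node $o$. Let $X\ni o$ be a set of $O(1)$ nodes of the ball, and let $u$ be a node of the ball that $X$ does not pin. Take two different extensions to $X+u$ of one valid map. Extend the inverse of the first to the image of the second, and compose. This gives a valid map that fixes $X$ and sends $u$ to some $u'\ne u$.

Take two copies of the ball, with $X,u$ individually labelled in the first and $X,u'$ in the second. Duplicator wins the game of Theorem B by keeping the map on labelled and pebbled nodes valid. Lemma 2(b) supplies the bijections, and they preserve the ball because they preserve distance to $o$. Hence the ball has an automorphism that fixes $X$ and moves $u$. Part (a) now follows from Lemma 8(i).

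For (b), choose $o\in Q$ and $2\lambda\le r=O(\ell)$ with $U\subseteq B_r(o)$. If $Q\cap B_{R(r)}(o)$ is planar in $Q$, take a frame at $o$. Otherwise apply Lemma 7 to that set, take frames at the resulting nodes, and replace $r$ by $R(r)+2\lambda$.

In both cases, let $X$ consist of the frames, the node $o$, the set $U\setminus Q$, and $A\cap B_{R(r)}(o)$. An automorphism of this ball that fixes $X$ restricts to an automorphism of $G'$. By Lemma 8 it fixes $U$, so $X$ pins $U$. ∎

## S7 Proof of the upper bound in Theorem 1

We must extend $p$ to a locally valid map on $\beta$. We first record why continuation in a planar graph is independent of the route.

**Lemma 10.** *Let a connected planar multigraph have positive edge weights, and suppose its cycles of weight at most $b$ span its cycle space. Place a set at each node and a bijection along each edge. If the composition around each of these cycles is the identity, then so is the composition around every closed walk.*

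*Proof.* We use induction on the number of edges. Call a cycle *geodesic* if it contains a lightest path between any two of its nodes. Any other cycle is a sum of lighter cycles, so the geodesic cycles of weight at most $b$ span.

If they all bound faces, then they bound all faces but at most one. Such face boundaries normally generate the fundamental group, and the claim follows.

Otherwise one of them, $Z$, has edges strictly on both sides. Split the graph into the two sides, keeping $Z$ in each. Replacing each excursion to the other side by a lightest arc of $Z$ does not increase weight. Applied to a sum of cycles that equals a cycle on one side, this replacement changes the sum by $0$ or $Z$. So each side inherits the hypothesis. By induction, transport within each side is independent of the path. The two sides agree on their connected intersection $Z$, so the same holds for their union. ∎

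### S7.1 Contracting the exceptional places

Let $J$ be $J_0$ together with the edges of $Q$, again weighted by distance in $G$. By Section S4.1, $J[Q]=Q$. Call a cycle *light* if its weight is at most $3\lambda$.

Light cycles span the cycle space of $J$. To see this, project $G$ to $J_0$ by sending each component of $G-\beta$ to one of its neighbours. Modulo triangles, which are light, a closed walk of $G$ projects to the closed walk through its nodes in $\beta$. This does not increase weight, and every cycle of $J_0$ arises in this way. Finally, each remaining edge of $Q$ forms a light cycle with a path of $J_0$.

We now build $O(1)$ disjoint $J$-connected sets of diameter $O(\ell)$, called *clusters*. Whenever we add a set, we merge it with the clusters it meets. Let $\Gamma$ be $J$ with the current clusters contracted, keeping parallel edges and their weights and dropping loops. Light cycles continue to span under contraction.

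**Step 1.** The graph $J-Q$ has at most $2k$ nodes. For each of its components $E$, the $J$-neighbours of $E$ lie within distance $O(\ell)$ of one another. By Lemma 3(b) with $\Sigma=A$, they are joined by paths of $Q$ that stay within distance $O(\ell)$. Add $E$ together with these paths. Up to parallel edges, $\Gamma$ is now a minor of $Q$.

**Step 2.** While $\Gamma$ is nonplanar, embed it with minimum Euler genus. Light cycles span the first homology of the surface over $\mathbb F_2$, and the intersection form is nondegenerate. So two light cycles, possibly equal, have odd intersection number. A regular neighbourhood of their union is connected and has positive Euler genus.

Replace this neighbourhood by a sphere with the same boundary circles. In it, join one new node to all entering edges. This shows that contracting the union lowers the Euler genus, and we add the union as a cluster. After at most $g$ repetitions, $\Gamma$ is planar.

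**Step 3.** Put $r=3\lambda$ and $R=R(r)$. Add the entry $x$ and, for each node of $A$, a nearest node of $\beta$. Then enlarge each cluster $P$ once, to the $J$-connected set $\beta\cap B_{2R}(P)$.

**Step 4.** While a path of weight at most $3\lambda$ joins two clusters, add that path.

The final $\Gamma$ is planar, and $X_0$ lies in one cluster. Each edge and each light cycle of $\Gamma$ meets at most one cluster.

Call the other nodes of $\Gamma$ *ordinary*. For every node $v$ of $\Gamma$, viewed as a subset of $\beta$, put $U_v=\beta\cap B_r(v)$. If $v$ is ordinary, then $B_R(v)$ avoids $A$ and the clusters of Steps 1 and 2. So $\beta\cap B_R(v)$ lies in $Q$ and is planar there. By Lemma 9(a), a frame at $v$ pins $U_v$. This frame lies in $U_v$, and in $U_z$ for every neighbour $z$ of $v$.

### S7.2 Choosing compatible local maps

Let $U$ be a set $U_v$, or the union of these sets over an edge or a light cycle of $\Gamma$. Fix a pinning set for $U$ by Lemma 9(b). A *chart* on $U$ is a map $U\to V(H)$ obtained by unique extension from a valid map on the pinning set.

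Extending a valid map to the union of the sets involved, and then using uniqueness, gives two facts:

- A chart is valid on every set of at most $k+2$ nodes. Every valid map on such a subset of $U$ extends to a chart.
- If $U\subseteq U'$, then the charts on $U$ are exactly the restrictions of the charts on $U'$.

Let $F_v$ be the set of charts on $U_v$. Charts at adjacent nodes $z,v$ are *compatible* if they are restrictions of one chart on $U_z\cup U_v$. Every chart at either end has a compatible partner. If $v$ is ordinary, a chart on $U_v$ is determined by its values on the frame, which lies in $U_z$. So compatibility defines a surjection $\tau_{zv}:F_z\to F_v$. It is a bijection when $z$ is also ordinary. By the second fact, each chart at a node of a light cycle extends to a compatible family around that cycle.

Consider a block of $\Gamma$ and a cluster $z$ in it. Suppose the edges $zv$ and $zv'$ lie on a common light cycle. Then $\tau_{zv'}$ is $\tau_{zv}$ followed by the bijections along the rest of the cycle. The two maps therefore have the same fibres.

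Any two edges at $z$ in the block are linked by a chain of such pairs. Otherwise some nonempty proper subset of these edges would meet every light cycle evenly, and hence every cycle evenly. This is impossible, because any two edges of a block lie on a common cycle.

Within the block, we may thus replace each $F_z$ by its set of fibres. All edges now carry bijections, and Lemma 10 applies. Hence any chart at any node of the block extends to a compatible family on the block.

Start with a chart extending $p$ at the cluster that contains $X_0$, and proceed along the block tree. This gives a compatible family $(f_v)$ on all of $\Gamma$. For $u\in\beta$, put $f(u)=f_v(u)$, where $v$ is the node of $\Gamma$ containing $u$.

If $u\in U_z$, a shortest path in $G$ from $u$ to $z$ projects to a walk in $\Gamma$. We have $u\in U_y$ for every node $y$ of this walk, so compatibility gives $f(u)=f_z(u)$. Since $r\ge3k\ell$, every set in the definition of local validity lies in some $U_z$. Thus $f$ is locally valid. Lemmas 5 and 1(a) now prove part 1 of Theorem 1. ∎

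## S8 Lower bounds

We use the following criterion. Take a family of isomorphisms between connected induced subgraphs with at most $s$ nodes, closed under restriction to connected subsets. Suppose that, for each member on fewer than $s$ nodes, the two neighbourhoods can be matched so that each one-node extension is in the family. Then induction on $i$ shows that every member preserves $\chi_i$.

By Lemma 1(b), a nonempty family of this kind between non-isomorphic graphs shows that templates with at most $s/2$ nodes are not sufficient.

### S8.1 Proof of Theorem 1, part 2

Take the hexagon of radius $m>s+1$ in the triangular lattice. Replace each boundary node $z_i$ by two nodes $z_i^0,z_i^1$. Join both to the interior neighbours of $z_i$, and call these edges *spokes*. In $G$, add the *rail* edges $z_i^0z_{i+1}^0$ and $z_i^1z_{i+1}^1$ all the way around. In $H$, cross the two rail edges at one position.

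The maximum degree is nine. The nodes of degree at most four induce two cycles in $G$ and one cycle in $H$, so the graphs are not isomorphic.

Both graphs have ring size three. Each rail edge lies in a triangle with two spokes. Two spokes at the same boundary node lie in a triangle with an interior edge. So triangles reduce every cycle to the interior, which is a triangulated disc.

Both graphs are minors of a shallow vortex grid. Draw the rails as a closed two-strand braid around the interior, stretching each boundary node to a segment of its strand. Attach the spokes in cyclic order, crossing the strands whenever the next spoke must reach the outer one. All crossings lie on the outer face.

Subdividing around each crossing gives a graph drawn in a disc, together with crossing edges on disjoint blocks of four consecutive boundary nodes. Split nodes to reduce the degree to three, and redraw the disc part along a fine cylindrical grid with these blocks at its crosses. This gives the minor. A minor-closed class that is not vortex-free therefore contains both $G$ and $H$.

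Over any boundary arc of length less than $3m$, both graphs have two separate rails. Matching the rails in either way gives a position-preserving isomorphism between the parts lying over that arc and the interior. Take all restrictions of these isomorphisms to connected sets of at most $s$ nodes.

In the hexagon, boundary positions at distance $d<m$ are joined by a boundary arc of length $d$. So for each such connected set $X$, the boundary positions of $X\cup N(X)$ lie in an arc of length at most $2s+2<3m$. This arc and the original one both contain the shorter arc between any two boundary positions of $X$. Hence the given map on $X$ extends to an isomorphism over the new arc, which matches the neighbourhoods.

The criterion applies. Since $s$ was arbitrary, $s(\mathcal C_3)=\infty$. ∎

### S8.2 The lower bound in Theorem 2

We use the Cai–Fürer–Immerman construction over the $q\times q$ grid [21, 22]. It gives two non-isomorphic graphs on which Duplicator wins the bijective $q$-pebble game. Each grid node is replaced by a gadget of bounded size, and labels identify the gadgets. Edges run only within a gadget or between gadgets of adjacent grid nodes.

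For each gadget, add a uniquely labelled node adjacent to all of its nodes, and join the new nodes as in the grid. Duplicator still wins. The graphs are now connected, with bounded degree, treewidth $O(q)$ and ring size at most four. Replace each edge by a path of length $b=\lfloor\ell/4\rfloor$, giving the subdivision nodes a new label. The ring size is then at most $\ell$.

A connected set of at most $s$ nodes contains at most $1+s/b$ original nodes. Together with its neighbourhood, it touches paths with $O(1+s/b)$ original ends. Winning positions on those ends induce maps along the paths. These maps satisfy the criterion whenever this number of ends is less than $q$. Taking $q=\Theta(t)$ gives the bound $\Omega(t\ell)$ for all $t$ above an absolute constant.

For smaller $t\ge2$ it suffices to prove $\Omega(\ell)$, and we may assume $\ell\ge6$. Take two hexagons sharing an edge, and two pentagons joined by an edge. In both graphs, replace each edge by a path of length $b=\lfloor\ell/6\rfloor$. The results are non-isomorphic, with treewidth two, ring size at most $\ell$ and girth at least $5b$.

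The two graphs have the same universal cover. If $s+2<5b$, then each subtree of the cover with at most $s$ nodes projects isomorphically onto an induced subgraph of either graph, and its neighbourhood projects bijectively. The maps between the two projections satisfy the criterion, which gives $\Omega(\ell)$. ∎
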